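# Discrepancy Composition: Worst-Case Laws for Comparing Multi-modal Representations through Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Two multi-modal embedding models can be compared by multiplying one kernel per modality and searching for directions with high energy under the first model and energy at most $\epsilon$ under the second. This is the approach of KODA. We determine how much discrepancy the product can show, given the discrepancies of the individual modalities. We work with unit-diagonal kernels on a shared finite reference set and a fixed number $m$ of modalities.

The joint optimum, as a function of $\epsilon$, is at most the *composition* of the uni-modal optima in the best order. We prove that this bound is attained up to polylogarithmic factors, for arbitrary normalized concave bounds on the uni-modal optima, by Gaussian kernels on unit-norm embeddings. For these kernels we also determine the worst case at very small budgets. The joint comparison can report a constant discrepancy at a stretched-exponentially smaller budget than one at which each modality reports almost nothing.

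We then show that these extreme effects depend on few samples. After an explicit $\beta$-fraction of the samples is removed, the contrast ratios only multiply, and the residual grows by a factor $O(m^3\beta^{1/m-1})$, whose power of $\beta$ is optimal. For entrywise nonnegative kernels, a subset that is sufficiently tight under one joint kernel and diffuse under the other always contains a large subset with a contrast in a single modality.

## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) serve as interchangeable components of larger systems, so it matters how two of them differ on the same data. Kernel methods give an interpretable answer. SPEC (Jalali et al., 2025) diagonalizes the difference of two kernel matrices. KODA (Wu et al., 2026) maximizes the energy of a direction under a model $A$, subject to a budget on its energy under a model $B$. We study the resulting *frontier*

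$$F(\epsilon)=\max\Big\{\tfrac1n x^\top K_Ax:\ \tfrac1n x^\top K_Bx\le\epsilon,\ \|x\|_2\le1\Big\}.\tag{1}$$

For paired data, $K_A$ and $K_B$ are entrywise products of one kernel matrix per modality.

Wu et al. ask where the discrepancies found in this way come from. Do they reflect the interplay of images and text, or a more general mismatch between the models? They investigate this experimentally. We study a precise version of the question:

> If the frontiers $F_1,\dots,F_m$ of the individual modalities are small, how large can the joint frontier $F$ be?

The same question decides whether aligning two models one modality at a time also aligns them jointly.

The answer is classical in the exact case. If $K_{A,j}\preceq\lambda_jK_{B,j}$ in each modality, then $K_A\preceq\lambda_1\cdots\lambda_mK_B$. A small frontier, however, certifies such an inequality only up to an additive residual. We show that the residual changes the answer.

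**Discrepancies compose.** The Schur product theorem gives $F\le F_1\circ\cdots\circ F_m$, in any order. Our main result, Theorem 4.2, shows that the best order gives the true worst case, up to polylogarithmic factors for fixed $m$. It holds for all normalized concave bounds on the $F_j$, and the extremal examples use Gaussian kernels on unit-norm embeddings.

**Gaussian smoothness helps only logarithmically.** Theorem 4.3 determines the worst case for these kernels at very small budgets. For example, for small $\delta$ there are two bimodal models for which every uni-modal comparison, in either direction, returns at most $2\delta$ at budget $\delta^4$. Their joint comparison returns at least $1/100$ at budget $\exp(-\delta^{-1}/\operatorname{polylog}(1/\delta))$.

**The extreme effects can be removed.** Theorem 5.1 uses uni-modal ridge regressions to select a small fraction of the samples for deletion. Any joint discrepancy that survives can be traced to a single modality. For nonnegative kernels, Theorem 5.3 traces contrastive *subsets* to a single modality without any deletion.

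If $F_j(t)\lesssim t^{\theta_j}$, the worst-case joint frontier is $\epsilon^{\theta+o(1)}$, with three different exponents (Corollary 5.4):

| Reference set | Exponent $\theta$ | All $\theta_j=1/2$ |
|---|---|---|
| Cartesian product of the modalities | $\min_j\theta_j$ | $1/2$ |
| Any pairing, a fixed fraction trimmed | $\big(1+\sum_j(\theta_j^{-1}-1)\big)^{-1}$ | $1/(m+1)$ |
| Any pairing | $\prod_j\theta_j$ | $2^{-m}$ |

## 2 Related Work

**Comparison of representations.** KODA and SPEC are the closest works. The guarantees of Wu et al. (2026) concern optimization, sampling and random features, and do not relate joint frontiers to uni-modal ones. GULP (Boix-Adserà et al., 2022) compares representations through ridge regression. Gupta et al. (2026) give conditions under which two contrastive multi-modal models agree up to an isometry. Products of kernels or features are used for fusion by Wu et al. (2025) and for joint cluster recovery by Gao et al. (2026).

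**Products of reproducing kernels.** Exact domination of kernels is equivalent to inclusion of their Hilbert spaces (Aronszajn, 1950), and it is preserved by products; see Zhang and Zhao (2013). Szabó and Sriperumbudur (2018) determine when tensor products of kernels are universal or characteristic. Power-law frontiers are dual to the approximation conditions of Smale and Zhou (2003). We are not aware of earlier sharp bounds for approximate domination under products of dependent kernels.

**Polynomial methods.** Our lower bounds use signed measures that annihilate low-degree polynomials, as in the method of dual polynomials (Bun and Thaler, 2022). The use of a light background distribution to restrain kernel predictors appears in Daniely et al. (2014). Shalev-Shwartz et al. (2011) place approximately clipped scalar predictors in a kernel space at exponential cost in norm. We need a vector-valued version that preserves an operator-norm error. The Cartesian case uses the standard dyadic decomposition of tensor products (Smolyak, 1963).

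## 3 Preliminaries

### 3.1 Paired samples & product kernels

An *instance* consists of $n$ paired samples and, for each modality $j\in[m]$, positive semidefinite matrices $K_{A,j},K_{B,j}\in\mathbb R^{n\times n}$ with unit diagonal. The joint kernels are the entrywise products

$$K_A=K_{A,1}\odot\cdots\odot K_{A,m},\qquad K_B=K_{B,1}\odot\cdots\odot K_{B,m}.$$

The Gaussian kernel of bandwidth $\sigma$ is $\exp(-\|u-u'\|^2/2\sigma^2)$. An instance is *spherical Gaussian* if all $2m$ matrices are Gaussian kernel matrices of unit vectors with $\sigma=1$. Samples may repeat.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Discrepancy frontiers & covers

We write $F$ for the frontier (1) of $(K_A,K_B)$, and $F_j$ for that of $(K_{A,j},K_{B,j})$. KODA imposes $\|x\|=1$, so our upper bounds apply to it. The lower bounds of Section 4 hold under that constraint as well.

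We say that $K_B$ *$(\lambda,\mu)$-covers* $K_A$ if

$$K_A\preceq\lambda K_B+\mu nI.$$

We call $\lambda\ge0$ the *contrast* and $\mu\ge0$ the *residual*. Modality $j$ is *$(\lambda,\mu)$-covered* if $K_{B,j}$ $(\lambda,\mu)$-covers $K_{A,j}$. The following duality is standard.

**Lemma 3.1.** For $\epsilon>0$, $F(\epsilon)$ is the minimum of $\lambda\epsilon+\mu$ over all covers. In particular, $F$ is concave and nondecreasing, and $F(\epsilon)\le\mu$ implies a $(\mu/\epsilon,\mu)$-cover.

*Proof.* See Appendix A.1.

## 4 Composition of discrepancies under product kernels

### 4.1 The composition law

Replacing one modality at a time gives an elementary upper bound.

**Proposition 4.1.** For every instance, every $\epsilon>0$ and every permutation $\pi$ of $[m]$,

$$F(\epsilon)\le F_{\pi(1)}\circ\cdots\circ F_{\pi(m)}(\epsilon).$$

*Proof.* See Appendix A.1.

A *profile* is a concave nondecreasing function $f:[0,1]\to[0,1]$ with $f(1)=1$. Every profile satisfies $f(t)\ge t$. For profiles $f_1,\dots,f_m$, define

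$$f^\star(\epsilon)=\min_\pi f_{\pi(1)}\circ\cdots\circ f_{\pi(m)}(\epsilon).$$

**Theorem 4.2 (Composition law).** Let $m\ge1$, let $f_1,\dots,f_m$ be profiles, and let $0<\epsilon_0\le1/2$. Consider the condition

$$F_j(t)\le30f_j(t)\qquad\text{for all }j\in[m],\ t\in[\epsilon_0,1].\tag{2}$$

(a) Every instance satisfying (2) has $F(\epsilon)\le30^mf^\star(\epsilon)$ for all $\epsilon\in[\epsilon_0,1]$.

(b) Some spherical Gaussian instance, with embeddings of dimension $O(\log(1/\epsilon_0))$, satisfies (2) and

$$F(\epsilon)\ge\frac{f^\star(\epsilon)}{(C\log(1/\epsilon_0))^{4m}}\qquad\text{for all }\epsilon\in[\epsilon_0,1].$$

*Proof.* See Appendix A.3.

In the construction, model $A$ records one bit per modality. Model $B$ records the same bit at many scales, and the weaker copies are corrupted on fewer samples. The joint direction is the parity of the bits. A stopping rule followed by inclusion–exclusion shows that rare samples can cancel almost all of its energy under $B$.

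### 4.2 Gaussian kernels at very small budgets

If every modality is $(\lambda,\mu)$-covered with $\lambda\ge2$, composition leaves a joint residual of order $\mu\lambda^{m-1}$, however small the budget is. For Gaussian kernels on the sphere, each factor $\lambda$ is discounted by $\log^2(1/\epsilon)$, and essentially by no more.

**Theorem 4.3 (Small-budget law).** Let $m\ge2$, $\lambda\ge32$, $0<\mu\le1/2$, $\sigma>0$ and $\ell=\log(1/\epsilon)\ge1$. Put

$$L=\sigma^{-2}+\log(\lambda/\mu),\qquad\Psi=\mu\Big(1+\frac{\lambda}{\ell^2}\Big)^{m-1}.$$

(a) Suppose that every modality is $(\lambda,\mu)$-covered. Suppose also that each $K_{B,j}$ is a Gaussian kernel matrix of unit vectors, in any dimension, with bandwidth at least $\sigma$. If $\ell\ge CmL^3$, then

$$F(\epsilon)\le(mL)^{Cm}\,\Psi.$$

(b) Let $\sigma=1$. There is a spherical Gaussian instance, with embeddings of dimension at most two, in which $K_{A,j}$ and $K_{B,j}$ $(\lambda,\mu)$-cover each other for every $j$, and

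$$F(\epsilon)\ge\min\big\{10^{-m},\ (mL)^{-Cm}\,\Psi\big\}.$$

*Proof.* See Appendix A.4.

Thus, up to polylogarithmic factors, the worst-case joint residual returns to the uni-modal level only when $\log(1/\epsilon)$ reaches $\sqrt\lambda$. The example in the introduction is part (b) with $m=2$, $\mu=\delta$ and $\lambda=\delta^{-3}$.

## 5 Tracing joint discrepancy to a single modality

### 5.1 A product law after trimming

The directions constructed in Section 4 put weights of both signs on a small background. To measure the discrepancy that does not depend on such samples, define the *trimmed frontier*

$$F^\beta(\epsilon)=\min_{|S|\ge(1-\beta)n}\ \max\Big\{\tfrac1nx^\top K_Ax:\ \tfrac1nx^\top K_Bx\le\epsilon,\ \|x\|\le1,\ \operatorname{supp}x\subseteq S\Big\}.$$

Algorithm 1 finds a suitable set without forming a joint kernel. We write $E_{j,i}$ for the $i$th row of $E_j$, and $K[S]$ for a principal submatrix.

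> **Algorithm 1: Trimming by uni-modal residuals**
>
> **Input:** an instance and parameters $\lambda_1,\dots,\lambda_m,\mu,\beta$.
>
> 1. Set $\eta=m^2\beta^{1/m-1}\mu$.
> 2. For each $j$, write the part of $K_{A,j}$ with eigenvalues above $\eta n$ as $U_jU_j^\top$.
> 3. Compute the ridge residuals $E_j=\mu n(\lambda_jK_{B,j}+\mu nI)^{-1}U_j$.
> 4. Return $S=\{i:\sum_j\|E_{j,i}\|^2\le\beta^{-1/m}/m\}$.

**Theorem 5.1 (Trimmed product law).** Let $m\ge2$ and $0<\beta<1$. Suppose that each modality $j$ is $(\lambda_j,\mu)$-covered, with $\lambda_j,\mu>0$. Then Algorithm 1 keeps at least $(1-\beta)n$ samples, and

$$K_A[S]\preceq2\lambda_1\cdots\lambda_m\,K_B[S]+9m^3\beta^{1/m-1}\mu\,nI.$$

Hence $F^\beta(\epsilon)\le2\lambda_1\cdots\lambda_m\epsilon+9m^3\beta^{1/m-1}\mu$.

*Proof.* See Appendix A.5.

The residual no longer depends on the contrasts. To read the theorem as an attribution result, suppose that $F^\beta(\epsilon)\ge a>0$, and set

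$$\lambda=\Big(\frac a{5\epsilon}\Big)^{1/m},\qquad\mu=\frac{a\beta^{1-1/m}}{18m^3}.$$

If every modality were $(\lambda,\mu)$-covered, the theorem would give $F^\beta(\epsilon)<a$. By Lemma 3.1, some modality therefore has a direction with $A$-energy above $\mu$ and $B$-energy at most $\mu/\lambda$.

Both terms of the bound are necessary.

**Proposition 5.2.** Let $m\ge2$, and let $k\ge1$ be an integer.

(a) For all $\lambda_1,\dots,\lambda_m\ge1$, some instance has $F_j(t)\le\min\{\lambda_jt,1/k\}$ for all $j$ and $t$, and

$$F^\beta(\epsilon)\ge\tfrac14\min\{\lambda_1\cdots\lambda_m\epsilon,\ 1/k\}\qquad\text{for all }\beta\le\tfrac12,\ \epsilon>0.$$

(b) Let $0<\beta\le1/64$, $\lambda=2\beta^{-1/m}$ and $\mu=16\beta^{1-1/m}/k$. For every $\epsilon>0$, some instance has all modalities $(\lambda,\mu)$-covered and $F^\beta(\epsilon)\ge\beta^{1/m-1}\mu/256$.

*Proof.* See Appendix A.6.

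### 5.2 Contrastive subsets

The task behind KODA is to find subsets that are tight under one model and diffuse under the other. Subsets allow no cancellation when the kernels are nonnegative, as Gaussian kernels are. Define the *cohesion* of a nonempty set by

$$\operatorname{coh}_K(S)=|S|^{-2}\sum_{i,i'\in S}K_{ii'}.$$

**Theorem 5.3 (Uni-modal witnesses for subsets).** Suppose that all $K_{A,j}$ and $K_{B,j}$ are entrywise nonnegative. Let $S$ have cohesion $\kappa$ under $K_A$ and $\xi$ under $K_B$. Then there are a modality $j$ and a set $S'\subseteq S$ with

$$|S'|\ge\frac{\sqrt\kappa}{4m}|S|,\qquad\operatorname{coh}_{K_{A,j}}(S')\ge\frac\kappa4,\qquad\operatorname{coh}_{K_{B,j}}(S')\le\Big(\frac{16\xi}{\kappa}\Big)^{1/m}+\frac2{|S'|}.$$

*Proof.* See Appendix A.7.

The exponent $1/m$ is optimal. Take $S=[q]^m$, let all entries of each $K_{A,j}$ equal one, and let $K_{B,j}$ test equality of the $j$th coordinates. Then $\xi=q^{-m}$, while every subset has cohesion at least $1/q$ under each $K_{B,j}$.

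### 5.3 Three exponents

An instance is *Cartesian* if its samples are indexed by $[n_1]\times\cdots\times[n_m]$ and the kernels of modality $j$ depend only on the $j$th index. This models independent modalities.

**Corollary 5.4.** Fix $m\ge2$, $\theta_1,\dots,\theta_m\in(0,1]$ and $\beta\in(0,1/2]$. For each $\epsilon$, consider all instances with $F_j(t)\le30t^{\theta_j}$ on $[\epsilon,1]$ for every $j$. As $\epsilon\to0$:

(a) the supremum of $F(\epsilon)$ is $\epsilon^{\theta_1\cdots\theta_m+o(1)}$;

(b) the supremum of $F^\beta(\epsilon)$ is $\Theta(\epsilon^{\bar\theta})$, where $1/\bar\theta=1+\sum_j(1/\theta_j-1)$;

(c) the supremum of $F(\epsilon)$ over the Cartesian instances is $\epsilon^{\min_j\theta_j+o(1)}$.

*Proof.* See Appendix A.8.

## 6 Conclusion and Limitations

A product kernel can reveal a large discrepancy at a budget where no single modality reveals one, and composition of frontiers describes the worst case. Beyond the multiplication of contrasts, the effect depends on a small part of the reference set. This suggests a check for multi-modal comparisons: run every modality separately, trim with Algorithm 1, and see which joint directions remain.

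Our results are worst-case statements about exact kernels. We report no experiments and do not claim that trained models resemble the extremal examples. The gaps in Section 4 are polylogarithmic only for fixed $m$, and we have not optimized the factor $m^3$ in Theorem 5.1. The examples in Proposition 5.2 are not spherical Gaussian, so better trimmed bounds may hold for that class.

## Appendix A: Proofs

### A.1 Proofs of Lemma 3.1 and Proposition 4.1, and two matrix lemmas

**Proof of Lemma 3.1.** Relax $xx^\top$ in (1) to a matrix $X\succeq0$. The resulting semidefinite program has a compact feasible set and two scalar constraints. It therefore has an optimizer whose rank $r$ satisfies $r(r+1)/2\le2$ (Pataki, 1998), so the relaxation is exact. A small multiple of $I$ is strictly feasible, so the dual optimum is attained and has the same value. The dual minimizes $\lambda\epsilon+\mu$ over covers. ∎

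We use the Schur product theorem in the following form: $X\preceq Y$ and $Z\succeq0$ imply $X\odot Z\preceq Y\odot Z$.

**Proof of Proposition 4.1.** Relabel so that $\pi$ is the identity. Let $H_j$ be the entrywise product that uses $B$ in modalities $1,\dots,j$ and $A$ in the others. Thus $H_0=K_A$ and $H_m=K_B$.

Since all diagonals equal one, a $(\lambda,\mu)$-cover in modality $j$ gives $H_{j-1}\preceq\lambda H_j+\mu nI$. By Lemma 3.1, if $\|x\|\le1$ and $x^\top H_jx/n\le t$ with $t>0$, then $x^\top H_{j-1}x/n\le F_j(t)$. Also $F_j(t)>0$. Apply this for $j=m,\dots,1$. ∎

**Lemma A.1.** For each $j\in[m]$, let $U_j$ and $G_j$ be matrices of the same shape, with rows indexed by the samples. Suppose that:

- all rows of $U_j$ have norm at most one;
- $\|U_j-G_j\|^2\le\delta$ and $G_jG_j^\top\preceq\lambda_jK_{B,j}$;
- $\prod_{l<j}\|G_{l,i}\|\le T$ for every row $i$ and every $j\le m$.

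Then

$$U_1U_1^\top\odot\cdots\odot U_mU_m^\top\preceq2\lambda_1\cdots\lambda_mK_B+2m^2T^2\delta I.$$

*Proof.* Let $U*V$ be the matrix with rows $U_i\otimes V_i$. Its Gram matrix is $UU^\top\odot VV^\top$, so $\|U*V\|\le\|U\|\max_i\|V_i\|$.

Put $U=U_1*\cdots*U_m$ and $G=G_1*\cdots*G_m$. Then

$$U-G=\sum_jG_1*\cdots*G_{j-1}*(U_j-G_j)*U_{j+1}*\cdots*U_m,$$

so $\|U-G\|\le mT\sqrt\delta$. Also $GG^\top\preceq\lambda_1\cdots\lambda_mK_B$. Finally, $UU^\top\preceq2GG^\top+2\|U-G\|^2I$. ∎

**Lemma A.2.** Suppose that $UU^\top\preceq Q:=\lambda\Phi\Phi^\top+\mu nI$, where $\lambda,\mu>0$ and $\|U\|_F^2\le n$. Put $R=\lambda\Phi^\top Q^{-1}U$. Then

$$\|R\|^2\le\lambda,\qquad\|R\|_F^2\le\lambda/\mu,\qquad U-\Phi R=\mu nQ^{-1}U,\qquad\|U-\Phi R\|^2\le\mu n.$$

*Proof.* The identity follows from the definition of $Q$. The bounds follow from $\|Q^{-1/2}U\|\le1$, $\|\sqrt\lambda\,\Phi^\top Q^{-1/2}\|\le1$ and $\|Q^{-1/2}\|^2\le1/(\mu n)$. ∎

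### A.2 Tools for the Gaussian constructions

A *uni-modal point* is a pair $(s,u)$. The label $s\in\{\pm1\}$ is its $A$-embedding, and the unit vector $u$ is its $B$-embedding. The two Gaussian kernels are

$$1-\gamma+\gamma ss'\quad\text{and}\quad e^{\langle u,u'\rangle-1},\qquad\text{where }\gamma=\frac{1-e^{-2}}2\in(0.43,0.5).$$

A *paired point* is an $m$-tuple of uni-modal points.

Let $\nu$ be a finitely supported signed measure on uni-modal or paired points. We write $[\nu]_A$ and $[\nu]_B$ for the integrals of the two feature maps, $\|\nu\|_A$ and $\|\nu\|_B$ for their norms, and $\|\nu\|_1$ for the total variation. Product measures are mapped to tensor products. The uni-modal feature map of $B$ is denoted by $\phi$.

We use three elementary facts.

**(G1)** $\|\phi(u)-\phi(u')\|^2=2-2e^{-\|u-u'\|^2/2}\le\|u-u'\|^2$.

**(G2)** If a uni-modal measure $\nu$ annihilates all polynomials in $u$ of degree at most $N$, then

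$$\|\nu\|_B^2=e^{-1}\sum_{k>N}\frac1{k!}\Big\|\int u^{\otimes k}d\nu\Big\|^2\le\frac{\|\nu\|_1^2}{(N+1)!}.$$

**(G3)** If $\|v_j\|\le1$ and $\|v_j-v_j'\|\le\zeta\le1$ for $j\in[m]$, then $\|\bigotimes_jv_j-\bigotimes_jv_j'\|\le(1+\zeta)^m-1\le2^m\zeta$.

Let $N(\epsilon)$ be the least $N\ge1$ with $(N+2)^2/(N+1)!\le\epsilon$. For $\epsilon\le1/2$ we have $N(\epsilon)\le C\log(1/\epsilon)$.

**Lemma A.3.** For uni-modal samples $(s_i,u_i)$ and any vector $v$ with $\|v\|\ge1$, the two kernel matrices satisfy

$$K_A\preceq2e\|v\|^2K_B+2\sum_i(s_i-\langle v,u_i\rangle)^2\,I.$$

*Proof.* By Cauchy–Schwarz,

$$x^\top K_Ax\le\Big(\sum_ix_i\Big)^2+2\|v\|^2\Big\|\sum_ix_iu_i\Big\|^2+2\|x\|^2\sum_i(s_i-\langle v,u_i\rangle)^2.$$

The first two terms of the exponential series give $e\,x^\top K_Bx\ge(\sum_ix_i)^2+\|\sum_ix_iu_i\|^2$. ∎

The next lemma reproduces a difference of two nearby values using a small total weight.

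**Lemma A.4.** Let $a,b\in\mathbb R$ and $N\ge1$. There is a finitely supported signed measure $\tau$ such that $\int P\,d\tau=P(b)-P(a)$ for every trigonometric polynomial $P$ of degree at most $N$. It has total mass zero and satisfies

$$\|\tau\|_1\le N|b-a|,\qquad\int|\sin t|\,d|\tau|\le|b-a|\big(N\max\{|a|,|b|\}+2+\log2N\big).$$

*Proof.* The interpolation formula of Riesz (1914) states that

$$P'(t)=\sum_{k=1}^{2N}\alpha_kP(t+t_k),\qquad t_k=\frac{(2k-1)\pi}{2N},\qquad\alpha_k=\frac{(-1)^{k+1}}{4N\sin^2(t_k/2)},$$

with $\sum_k|\alpha_k|=N$. By symmetry and the bound $\sin y\ge2y/\pi$ on $[0,\pi/2]$,

$$\sum_k|\alpha_k||\sin t_k|\le\sum_{k=1}^N\frac2{2k-1}\le2+\log2N.$$

By Carathéodory's theorem, some finitely supported probability measure $\varrho$ on the interval between $a$ and $b$ has the same trigonometric moments up to degree $N$ as the uniform distribution. Let $\tau$ be $(b-a)$ times the convolution of $\varrho$ with $\sum_k\alpha_k\delta_{t_k}$. Then

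$$\int P\,d\tau=(b-a)\int P'\,d\varrho=P(b)-P(a).$$

The last bound uses $|\sin(t+t_k)|\le|t|+|\sin t_k|$. ∎

To pass from measures to instances, fix two uni-modal points $(+1,u^+)$ and $(-1,u^-)$, and put

$$\chi=\tfrac12\big(\delta_{(+1,u^+)}-\delta_{(-1,u^-)}\big).$$

Then $\|\chi\|_A^2=\gamma$ and $\|\chi\|_B\le1$. We call the $2^m$ atoms of $\chi^{\otimes m}$ the *main points*.

**Lemma A.5.** Take a finite list of paired *background points* $y$, with weights $w_y>0$ of sum at most $1/2$. There is an instance consisting of copies of the main points and at most $nw_y$ copies of each list entry $y$, with the following property. For every $\epsilon>0$ and every $\nu=\chi^{\otimes m}+\sum_y\nu_y\delta_y$,

$$F(\epsilon)\ge\frac{\|\nu\|_A^2}{\max\big\{\|\nu\|_B^2/\epsilon,\ 4+2\sum_y\nu_y^2/w_y\big\}}.$$

The bound is witnessed by a unit vector.

*Proof.* For large $n$, use $\lfloor nw_y\rfloor\ge nw_y/2$ copies of each $y$. Divide the remaining samples so that each main point has at least $n2^{-m-2}\ge2$ copies.

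Spread each coefficient of $\nu$ evenly over its copies. This gives a vector $x$ with

$$x^\top K_Ax=\|\nu\|_A^2,\qquad x^\top K_Bx=\|\nu\|_B^2,\qquad n\|x\|^2\le4+2\sum_y\nu_y^2/w_y.$$

If $V$ is the maximum in the statement, then $\sqrt{n/V}\,x$ is feasible in (1) and has the required value.

If $i$ and $i'$ are copies of one main point, then $e_i-e_{i'}$ is orthogonal to $x$ and lies in the null spaces of both kernels. Adding a multiple of it makes the norm equal to one. ∎

### A.3 Proof of Theorem 4.2

**Part (a).** Concavity gives $F_j(ct)\le cF_j(t)$ for $c\ge1$. Profiles map $[\epsilon_0,1]$ into itself. Apply (2) inside the composition of Proposition 4.1, starting from the innermost function.

**Part (b).** Put $J=\lceil\log_4(1/\epsilon_0)\rceil$ and $N=N(\epsilon_0)$. For $r\in[J]$, define

$$\mu_j(r)=\sup_{0\le t\le1}\big(f_j(t)-4^rt\big)\in[0,1],\qquad w_j(r)=4^{-r}\mu_j(r).$$

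Both are nonincreasing in $r$.

*Step 1: one modality.* Work in $\mathbb R^{J+1}$ with basis $e_0,\dots,e_J$. For $s=\pm1$ and $1\le r\le J+1$, define the unit vectors

$$u_r^s=c_re_0+s\sum_{q=r}^J2^{-q}e_q,\qquad c_r=\Big(1-\sum_{q=r}^J4^{-q}\Big)^{1/2}.$$

Define $\chi$ using $u^\pm=u_1^\pm$. Put

$$\Delta_r=\tfrac12\sum_{s=\pm1}s\big(\phi(u_r^s)-\phi(u_{r+1}^s)\big).$$

Since $u_{J+1}^+=u_{J+1}^-$, the sum over $r$ telescopes:

$$[\chi]_B=\sum_{r=1}^J\Delta_r.\tag{3}$$

The points $u_{r+1}^s$ and $u_r^s$ lie on the circle

$$\mathcal C_r^s(t)=c_{r+1}(e_0\cos t+e_r\sin t)+s\sum_{q>r}2^{-q}e_q,$$

which is contained in the unit sphere. Their angles are $0$ and $s\arcsin(2^{-r}/c_{r+1})$, which differ by at most $2^{1-r}$.

Apply Lemma A.4 to these two angles. Place the resulting measure $\tau_r^s$ on $\mathcal C_r^s$, with label $s$, and let $\tau_r=(\tau_r^+-\tau_r^-)/2$. Each $\tau_r^s$ has constant label and total mass zero. Polynomials of degree at most $N$ restrict to trigonometric polynomials of degree at most $N$ on the circle. Facts (G1) and (G2) therefore give

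$$[\tau_r]_A=0,\qquad\|\tau_r\|_1\le2N2^{-r},\qquad\|\Delta_r\|\le2^{1-r},\qquad\|[\tau_r]_B-\Delta_r\|\le\sqrt{\epsilon_0}.\tag{4}$$

*Step 2: the instance.* A *pattern* $z$ is a nonempty set of pairs $(j,r)\in[m]\times[J]$ with distinct first entries. It is *full* if it has $m$ pairs. There are at most $(J+1)^m$ patterns. Put

$$\Lambda(z)=\prod_{(j,r)\in z}4^r,\qquad w(z)=\min_{(j,r)\in z}w_j(r).$$

Let $\tau_z$ be the product measure with factor $\tau_r$ in modality $j$ for each $(j,r)\in z$, and factor $\chi$ in the other modalities. Define the tensor $\Delta_z$ in the same way from $\Delta_r$ and $[\chi]_B$. By (4) and (G3),

$$[\tau_z]_A=0,\qquad\|\tau_z\|_1^2\le\frac{(2N)^{2m}}{\Lambda(z)},\qquad\|\Delta_z\|^2\le\frac{4^m}{\Lambda(z)},\qquad\|[\tau_z]_B-\Delta_z\|\le2^m\sqrt{\epsilon_0}.\tag{5}$$

For each $z$ with $w(z)>0$, append the atoms of $\tau_z$ to the background list. Give them weights proportional to $|\tau_z|$, with total

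$$p_z=\frac{w(z)}{2(J+1)^m}.$$

All the weights sum to at most $1/2$. Take the instance given by Lemma A.5. It does not depend on $\epsilon$.

*Step 3: the uni-modal frontiers.* Fix $j$ and $q\in[J]$, and apply Lemma A.3 in modality $j$ with $v=2^qe_q$.

The error $s-\langle v,u\rangle$ vanishes at the atoms of $\chi$ and on the circles with $r<q$. On a circle with $r\ge q$, its square is at most $4\cdot4^r$. A pattern containing $(j,r)$ with $r\ge q$ thus contributes at most

$$4\cdot4^rp_z\le\frac{2\mu_j(q)}{(J+1)^m}$$

to the mean squared error, and the other patterns contribute nothing. Hence modality $j$ is $(2e4^q,4\mu_j(q))$-covered.

Now let $t\in[\epsilon_0,1]$. Take a line $t'\mapsto\lambda t'+\mu$ that supports $f_j$ at $t$, with $\lambda,\mu\ge0$. Then $\lambda\le1/t\le4^J$. Let $q\ge1$ be least with $4^q\ge\lambda$. We have

$$\mu_j(q)\le\mu\le f_j(t),\qquad4^qt\le4\max\{\lambda t,t\}\le4f_j(t).$$

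Therefore $F_j(t)\le(8e+4)f_j(t)\le30f_j(t)$, which is (2).

*Step 4: a stopping rule.* Fix $\epsilon\in[\epsilon_0,1]$ and put $a=f^\star(\epsilon)/(m+1)$. Call a pattern *cheap* if $\Lambda(z)w(z)\ge a$.

Fix a total order $\prec$ on $[m]\times[J]$ along which $w_j(r)$ is nonincreasing. List a full pattern $z$ as $(j_1,r_1)\prec\cdots\prec(j_m,r_m)$. Its initial segment of length $i$ is cheap exactly when

$$4^{r_1}\cdots4^{r_{i-1}}\mu_{j_i}(r_i)\ge a.$$

Let $\mathcal N$ be the set of full patterns with no cheap initial segment. For $z\in\mathcal N$, the inequalities $f_j(t)\le4^rt+\mu_j(r)$ give

$$(m+1)a\le f_{j_1}\circ\cdots\circ f_{j_m}(\epsilon)\le\sum_{i=1}^m4^{r_1}\cdots4^{r_{i-1}}\mu_{j_i}(r_i)+\Lambda(z)\epsilon<ma+\Lambda(z)\epsilon.$$

Thus

$$\Lambda(z)>a/\epsilon\qquad\text{for all }z\in\mathcal N.\tag{6}$$

*Step 5: inclusion–exclusion.* By (3), $[\chi^{\otimes m}]_B$ is the sum of $\Delta_z$ over all full patterns. Group the full patterns outside $\mathcal N$ by their shortest cheap initial segment.

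Let $z$ be such a segment, with last pair $\omega$. Its group consists exactly of the full extensions of $z$ by pairs that come after $\omega$. The sum over the group is therefore a tensor product. It has the factor $\Delta_r$ for each $(j,r)\in z$. In every other modality $j$, it has the factor

$$\sum_{r:\,(j,r)\succ\omega}\Delta_r=[\chi]_B-\sum_{r:\,(j,r)\prec\omega}\Delta_r.$$

Expanding gives a signed sum of tensors $\Delta_{z'}$, where $z'\supseteq z$ and all added pairs precede $\omega$. For these patterns $w(z')=w(z)$ and $\Lambda(z')\ge\Lambda(z)$, so they are cheap. A given $z'$ arises at most once from each of its subsets. Consequently,

$$[\chi^{\otimes m}]_B=\sum_{z\text{ cheap}}b_z\Delta_z+\sum_{z\in\mathcal N}\Delta_z,\qquad|b_z|\le2^m.\tag{7}$$

*Step 6: the joint direction.* Let

$$\nu=\chi^{\otimes m}-\sum_{z\text{ cheap}}b_z\tau_z.$$

Cheap patterns have $w(z)>0$, so their atoms are in the background list. By (5), $\|\nu\|_A^2=\gamma^m$. By (5)–(7), and since $\epsilon_0\le\epsilon/a$,

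$$\|\nu\|_B\le(2J)^m\sqrt{\epsilon/a}+(4(J+1))^m\sqrt{\epsilon_0}\le2(4(J+1))^m\sqrt{\epsilon/a}.$$

Cheapness gives

$$\sum_y\frac{\nu_y^2}{w_y}=\sum_{z\text{ cheap}}\frac{b_z^2\|\tau_z\|_1^2}{p_z}\le\frac{2\,(4N(J+1))^{2m}}{a}.$$

Both $J$ and $N$ are $O(\log(1/\epsilon_0))$. Lemma A.5 now gives the stated bound. ∎

### A.4 Proof of Theorem 4.3

For the upper bound, we replace the approximant of Lemma A.2 by one with small rows. Shrinking each row radially need not preserve its operator-norm error. We therefore shrink separately in the dyadic eigenspaces of a test matrix, and then apply the minimax theorem.

**Lemma A.6 (Clipping).** Let $K_B$ be a Gaussian kernel matrix of unit vectors, with bandwidth at least $\sigma$. Suppose that it $(\lambda,\mu)$-covers $UU^\top$, where the rows of $U$ are unit vectors and $\lambda,\mu,L$ are as in Theorem 4.3. For every positive odd integer $D\le\sqrt\lambda$, there is a matrix $H$ with

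$$\|U-H\|^2\le12\mu n,\qquad\max_i\|H_i\|\le\frac{10L\sqrt\lambda}{D},\qquad HH^\top\preceq e^{C_0DL^3}K_B.$$

Here $C_0\ge1$ is an absolute constant.

*Proof.* Put $M=\sqrt\lambda$ and $b=\lceil\log_2(1/\mu)\rceil\le2L$. Write $K_B=\Phi\Phi^\top$ with rows $\phi_i$, and take $R$ from Lemma A.2. Let $a_i$ be the rows of $U$ and $g_i=R^\top\phi_i$ the rows of $\Phi R$. Then $\|g_i\|\le M$.

*Step 1: a clipping polynomial.* For $y=4M\sin t$, define

$$\varphi(y)=\Big(\frac{\sin Dt}{D\sin t}\Big)^2,\qquad p(y)=1-(1-\varphi(y))^b.$$

Since $D$ is odd, $p$ is an even polynomial of degree at most $2bD$.

On $[-4M,4M]$ we have $0\le\varphi\le\min\{1,(4M/(Dy))^2\}$. Hence $0\le p\le\min\{1,b\varphi\}\le\sqrt{b\varphi}$, and

$$|y|\,p(y)\le4M\sqrt b/D.$$

If $|y|\le2$, then $|Dt|\le\pi/4$, so $\varphi(y)\ge1/2$ and $1-p(y)\le\mu$.

Write $p(y)=\sum_{k\le bD}p_k(y/4M)^{2k}$. As a polynomial in $y/4M$, its Chebyshev coefficients are at most $2$ in absolute value. The absolute values of the coefficients of the $d$th Chebyshev polynomial sum to at most $3^d$. Thus $\sum_k|p_k|\le3^{2bD+1}$.

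Define $\operatorname{cl}(g)=p(\|g\|)g$. For $\|a\|\le1$ and $\|g\|\le M$,

$$\|a-\operatorname{cl}(g)\|\le\|a-g\|+\mu\|a\|.\tag{8}$$

Indeed, $a-\operatorname{cl}(g)=p\cdot(a-g)+(1-p)a$, with $p=p(\|g\|)$. If $\|g\|\le2$, use $1-p\le\mu$. Otherwise use $\|a\|\le\|a-g\|$.

*Step 2: one test matrix.* Fix $W\succeq0$ with trace one, and write $\|v\|_W^2=v^\top Wv$. For $r\in[b]$, let $\Pi_r$ project onto the eigenspaces of $W$ with eigenvalues in $(2^{-r},2^{1-r}]$. The remaining eigenvalues are at most $\mu$. Set

$$h_i=\sum_{r=1}^b\operatorname{cl}(\Pi_rg_i).$$

The summands are orthogonal, so $\|h_i\|\le4bM/D$. By (8),

$$\|a_i-h_i\|_W^2\le\mu+\sum_r2^{2-r}\big(\|\Pi_r(a_i-g_i)\|^2+\mu^2\|\Pi_ra_i\|^2\big)\le2\mu+4\|a_i-g_i\|_W^2.$$

Since $\sum_i\|a_i-g_i\|_W^2\le\|U-\Phi R\|^2\le\mu n$, we obtain $\sum_i\|a_i-h_i\|_W^2\le6\mu n$.

*Step 3: returning to the kernel $K_B$.* We have $\|\Pi_rg_i\|^2=\langle R\Pi_rR^\top,\phi_i\otimes\phi_i\rangle$ and $\|R\Pi_rR^\top\|_F\le\lambda/\mu$. Hence there are linear maps $T_k$, independent of $i$, with

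$$h_i=\sum_{k\le bD}T_k\phi_i^{\otimes(2k+1)},\qquad\sum_k\|T_k\|\le\Gamma:=bM3^{2bD+1}\mu^{-bD}=e^{O(DL^2)}.$$

Let $u_i$ be the unit vectors defining $K_B$, and let $\rho\le L$ be the inverse squared bandwidth. For $q=2k+1$, the vectors $\phi_i^{\otimes q}$ have Gram entries

$$e^{-q\rho}\sum_{d\ge0}\frac{(q\rho)^d}{d!}\langle u_i,u_{i'}\rangle^d.$$

Split this series after degree $N$. The low part is at most $q^NK_B$ in the semidefinite order. The high part is positive semidefinite, with diagonal at most $e^{q\rho}2^{-N}$. Choose $N=O(DL^2)$ so that $\Gamma^2e^{q\rho}2^{-N}\le\mu$ for all $q\le2bD+1$.

Up to an isometry, $\phi_i^{\otimes q}$ is the direct sum of a low feature and a high feature. Deleting the high features changes each $h_i$ by at most $\sqrt\mu$. The resulting matrix $H^W$ satisfies

$$\max_i\|H_i^W\|\le\frac{5bM}D,\qquad H^W(H^W)^\top\preceq\Gamma^2(2bD+1)^NK_B\preceq e^{C_0DL^3}K_B,\tag{9}$$

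and

$$\operatorname{tr}\big((U-H^W)W(U-H^W)^\top\big)\le(\sqrt6+1)^2\mu n\le12\mu n.$$

*Step 4: minimax.* The matrices satisfying the outer bounds in (9) form a compact convex set that does not depend on $W$. The function $\operatorname{tr}((U-H)W(U-H)^\top)$ is convex in $H$ and linear in $W$. By the minimax theorem (Sion, 1958), a single $H$ in this set has value at most $12\mu n$ for every $W\succeq0$ of trace one. This says that $\|U-H\|^2\le12\mu n$. ∎

**Part (a).** Assume that $\ell\ge2C_0mL^3$. Let $D$ be the largest odd integer not exceeding

$$\min\{\sqrt\lambda,\ \ell/(2C_0mL^3)\}.$$

It is at least one third of this minimum. Apply Lemma A.6 in each modality, and then Lemma A.1. This gives

$$F(\epsilon)\le2e^{C_0mDL^3}\epsilon+24m^2\Big(\frac{100L^2\lambda}{D^2}\Big)^{m-1}\mu.$$

The first term is at most $2\sqrt\epsilon\le2\mu$. In the second term, $\lambda/D^2\le Cm^2L^6(1+\lambda/\ell^2)$. This proves (a).

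**Part (b), when $\ell^2>\lambda$.** Here $\Psi\le2^{m-1}\mu$. Take $n=\lceil8/\mu\rceil$ samples with identical $B$-embeddings. Give the first sample label $-1$ in every modality, and give the others label $+1$.

Lemma A.3 gives a $(2e,\mu)$-cover in each modality, and $K_{B,j}\preceq2K_{A,j}$. The vector $x=e_1-\frac1{n-1}\sum_{i>1}e_i$ has $x^\top K_Bx=0$, $x^\top K_Ax\ge1$ and $\|x\|^2\le2$. Thus $F(\epsilon)\ge1/(2n)\ge\mu/18$.

**Part (b), when $\ell^2\le\lambda$.** Place the $B$-embeddings on the circle $(\cos t,\sin t)$. Choose $h\in(0,\pi/6)$ with $\sin^2h=2e/\lambda$, so that $h\le4/\sqrt\lambda$. Define $\chi$ using the angles $\pm h$.

Let $N=N(\epsilon)$. Let $\tau$ be half of the measure of Lemma A.4 for $a=-h$ and $b=h$, with all labels equal to $+1$. Then $[\tau]_A=0$, and $\|\chi-\tau\|_B\le\sqrt\epsilon$ by (G2). For $\nu=\chi^{\otimes m}-\tau^{\otimes m}$, it follows from (G3) that

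$$\|\nu\|_A^2=\gamma^m,\qquad\|\nu\|_B^2\le4^m\epsilon.$$

The background points are the atoms $y=(t_1,\dots,t_m)$ of $\tau^{\otimes m}$. Define

$$d(y)=1+\sum_j\frac{|\sin t_j|}{\sin h},\qquad Z=\sum_y|\tau^{\otimes m}(y)|\,d(y),\qquad w_y=\frac{\mu\,|\tau^{\otimes m}(y)|}{8Z\,d(y)}.$$

Then

$$\sum_yw_y\le\sum_yw_yd(y)^2=\frac\mu8,\qquad\sum_y\frac{\nu_y^2}{w_y}=\frac{8Z^2}\mu.$$

Since $Nh\le C\ell/\sqrt\lambda\le C$ and $\log2N\le CL$, Lemma A.4 gives

$$Z\le(Nh)^m+m(Nh)^{m-1}\frac h{\sin h}(Nh+2+\log2N)\le CmL\Big(\frac{C\ell}{\sqrt\lambda}\Big)^{m-1}.$$

Take the instance of Lemma A.5. We check both covers in modality $j$.

First apply Lemma A.3 with $v=(0,1/\sin h)$. The error is zero at the main points and at most $d(y)$ at a background point $y$. Thus $K_{A,j}\preceq\lambda K_{B,j}+\mu nI$.

For the reverse cover, move every background sample to the angle $h$. The new Gaussian matrix $K'$ has entries $1-\gamma'+\gamma's_is_{i'}$ with $0\le\gamma'\le\gamma$, so $K'\preceq2K_{A,j}$. At most $\mu n/8$ feature rows have changed, each by at most $2$. Hence

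$$K_{B,j}\preceq2K'+\mu nI\preceq4K_{A,j}+\mu nI.$$

Finally, Lemma A.5 gives

$$F(\epsilon)\ge\frac{\gamma^m}{\max\{4^m,\ 4+16Z^2/\mu\}}\ge\min\Big\{10^{-m},\ \frac{\gamma^m\mu}{32Z^2}\Big\}.$$

Substitute the bound on $Z$ and use $\Psi\le\mu(2\lambda/\ell^2)^{m-1}$. ∎

### A.5 Proof of Theorem 5.1

Since $\operatorname{tr}K_{A,j}=n$, the matrix $U_j$ has rank at most $1/\eta$. Its rows have norm at most one, and

$$U_jU_j^\top\preceq K_{A,j}\preceq U_jU_j^\top+\eta nI.$$

Replacing one factor at a time gives

$$K_A\preceq U_1U_1^\top\odot\cdots\odot U_mU_m^\top+m\eta nI.\tag{10}$$

Put $G_j=U_j-E_j$. By Lemma A.2, $G_jG_j^\top\preceq\lambda_jK_{B,j}$ and $\|E_j\|^2\le\mu n$. The rank bound gives

$$\sum_j\|E_j\|_F^2\le\frac{m\mu n}\eta=\frac{n\beta^{1-1/m}}m.$$

By Markov's inequality, at most $\beta n$ samples are removed.

Put $b=\beta^{-1/(2m)}\ge1$. For $i\in S$, Cauchy–Schwarz gives $\sum_j\|E_{j,i}\|\le b$. For every $j\le m$, the inequality of arithmetic and geometric means then gives

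$$\prod_{l<j}\|G_{l,i}\|\le\prod_{l=1}^{m-1}(1+\|E_{l,i}\|)\le\Big(1+\frac b{m-1}\Big)^{m-1}\le e\,b^{m-1}.$$

Apply Lemma A.1 to the rows in $S$, and combine the result with (10). The total residual is

$$(m^3+2e^2m^2)\beta^{1/m-1}\mu\le9m^3\beta^{1/m-1}\mu.\qquad∎$$

### A.6 Proof of Proposition 5.2

Divide $n=kb$ samples into $k$ blocks of size $b$. Let $P$ be the block-diagonal matrix with all-ones blocks. In both parts, take $K_{A,j}=P$ for every $j$.

**Part (a).** Let $\Lambda=\prod_j\lambda_j$, choose $b\ge\Lambda$, and take

$$K_{B,j}=\lambda_j^{-1}P+(1-\lambda_j^{-1})I.$$

The bound on $F_j$ follows from $P\preceq\lambda_jK_{B,j}$ and $\|P\|=n/k$. The joint kernels are $K_A=P$ and $K_B=\Lambda^{-1}P+(1-\Lambda^{-1})I$.

After any deletion of at most $n/2$ samples, some block keeps at least $b/2$ of them. Their normalized indicator has $A$-energy at least $1/(2k)$ and $B$-energy at most $2/(k\Lambda)$. Scale it down if necessary to meet the budget.

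**Part (b).** Choose a rational $p\in[4\beta,8\beta]$ and put $h=p^{1/(2m)}$. Choose $b\ge1/\epsilon$ with $pb$ an integer. In each block, mark $pb$ samples. Set $v_i=1$ for marked samples and $v_i=h$ for the others. Take

$$K_{B,j}=P\odot vv^\top+\operatorname{diag}(1-v_i^2).$$

Within a block, $\|\mathbf 1-v/h\|^2\le pb/h^2$. Therefore $P\preceq2h^{-2}K_{B,j}+2pbh^{-2}I$, which implies the stated cover.

After any deletion of at most $\beta n$ samples, some block keeps $N_0\ge b/2$ unmarked samples and $N_1\ge pb/2$ marked samples. Let $x$ equal $1/N_0$ on the former, $-h^m/N_1$ on the latter, and zero elsewhere. Then

$$\sum_ix_iv_i^m=0,\qquad\sum_ix_i=1-\sqrt p\ge\tfrac12,\qquad\|x\|^2\le4/b.$$

The joint kernel $K_B$ has the same form as $K_{B,j}$, with $v_i^m$ in place of $v_i$. Hence $x/\|x\|$ has $B$-energy at most $1/n\le\epsilon$. Its $A$-energy is at least $1/(16k)=\beta^{1/m-1}\mu/256$. ∎

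### A.7 Proof of Theorem 5.3

Let $a_i$ be unit feature vectors for $K_A$, and let $v$ be the unit vector in the direction of their mean over $S$. The numbers $\langle v,a_i\rangle$ are at most one and have mean $\sqrt\kappa$ on $S$. Hence

$$S_0=\{i\in S:\langle v,a_i\rangle\ge\sqrt\kappa/2\}$$

has at least $\sqrt\kappa|S|/2$ elements. Every nonempty subset of $S_0$ has cohesion at least $\kappa/4$ under $K_A$. The same holds under each $K_{A,j}$, because $K_{A,j}\ge K_A$ entrywise.

Let $s=\lceil|S_0|/(2m)\rceil$. For each $j$, choose an $s$-element set $S_j\subseteq S_0$ of least cohesion $c_j$ under $K_{B,j}$. Then $c_j\ge1/s$. Define

$$g_j(i)=\frac1{s\sqrt{c_j}}\sum_{i'\in S_j}(K_{B,j})_{ii'}\ge0.$$

This is the inner product of the $i$th feature vector of $K_{B,j}$ with a fixed unit vector.

Choose $i_j\in S_j$ whose row sum within $S_j$ is at least $sc_j$. Replacing $i_j$ by any $i\in S_0\setminus S_j$ cannot decrease the cohesion, so

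$$\sum_{i'\in S_j\setminus\{i_j\}}(K_{B,j})_{ii'}\ge sc_j-1.$$

It follows that

$$g_j(i)^2\ge\frac{(c_j-1/s)^2}{c_j}\ge c_j-\frac2s$$

for all such $i$, and also for $i=i_j$. At most $m(s-1)\le|S_0|/2$ points of $S_0$ fail this inequality for some $j$.

The product $\prod_jg_j(i)$ is the inner product of the $i$th joint feature vector with a fixed unit vector. It is nonnegative on all of $S$. By Cauchy–Schwarz,

$$\sqrt\xi\ge\frac1{|S|}\sum_{i\in S}\prod_jg_j(i)\ge\frac{\sqrt\kappa}4\prod_j(c_j-2/s)_+^{1/2}.$$

Some $j$ therefore has $c_j\le(16\xi/\kappa)^{1/m}+2/s$. Take $S'=S_j$. ∎

### A.8 Proof of Corollary 5.4

**Part (a).** Apply Theorem 4.2 with $f_j(t)=t^{\theta_j}$ and $\epsilon_0=\epsilon$.

**Part (b).** Put $a=\epsilon^{\bar\theta}$ and $t_j=a^{1/\theta_j}$. Since $\bar\theta\le\theta_j$, we have $t_j\ge\epsilon$. By Lemma 3.1, modality $j$ is $(30a/t_j,30a)$-covered. These contrasts have product $30^ma/\epsilon$, so Theorem 5.1 gives $F^\beta(\epsilon)=O(a)$.

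For the lower bound, apply Proposition 5.2(a) with $k=\lceil1/a\rceil$ and $\lambda_j=k^{1/\theta_j-1}$. Then

$$\min\{\lambda_jt,1/k\}\le(\lambda_jt)^{\theta_j}k^{-(1-\theta_j)}=t^{\theta_j},$$

and $\lambda_1\cdots\lambda_m\epsilon\ge1/k$. Hence $F^\beta(\epsilon)\ge a/8$.

**Part (c).** Put $\theta=\min_j\theta_j$. In a Cartesian instance, $K_A/n=\bigotimes_jA_j$ and $K_B/n=\bigotimes_jB_j$, where $A_j$ and $B_j$ are the unit-trace kernel matrices on $[n_j]$.

Let $J=\lfloor\log_2(1/\epsilon)\rfloor$. For $0\le k<J$, let $P_{j,k}$ be the spectral projection of $B_j$ for $(2^{-k-1},2^{-k}]$. Let $P_{j,J}$ be the projection for $[0,2^{-J}]$. Testing $F_j$ on vectors that depend only on the $j$th index gives

$$\|A_j^{1/2}P_{j,k}\|^2\le F_j(2^{-k})\le30\cdot2^{-k\theta}.$$

Let $x$ be feasible in (1). For $\mathbf k\in\{0,\dots,J\}^m$, put $x_{\mathbf k}=(\bigotimes_jP_{j,k_j})x$ and $|\mathbf k|=\sum_jk_j$. We have

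$$2^{-|\mathbf k|}\|x_{\mathbf k}\|^2\le2^m\epsilon.$$

This follows from $2^{-J}<2\epsilon$ if some $k_j=J$, and from the budget constraint otherwise. Since $\|x_{\mathbf k}\|\le1$,

$$\tfrac1nx_{\mathbf k}^\top K_Ax_{\mathbf k}\le30^m2^{-\theta|\mathbf k|}\|x_{\mathbf k}\|^2\le60^m\epsilon^\theta.$$

The triangle inequality gives $F(\epsilon)\le60^m(J+1)^{2m}\epsilon^\theta$.

For the lower bound, use Theorem 4.2(b) with a single modality of exponent $\theta$, and take $n_j=1$ in all other modalities. ∎
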